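# Reinforcement Learning with a Short-Term Memory: The Price of Dropping Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $m$-step decodable POMDP, the last $m$ steps of the history determine the latent state. Efroni, Jin, Krishnamurthy and Miryoosefi (2022) learn such a model from about $SA^m\log N/\epsilon^2$ episodes, given $S$ latent states, $A$ actions, and a realizable and Bellman complete class of $N$ value functions. They ask whether completeness can be dropped. We determine what this costs a model-free learner, that is, one that sees a stack of frames only through the values the class assigns to it. Without completeness, every such learner needs $\Omega(SA^{2m-1}\log N/(m^2\epsilon^2))$ episodes in the worst case. The same bound applies to every black-box reduction that passes the stacked frames to an MDP algorithm. A model-free algorithm attains the bound up to a polynomial in the horizon and logarithmic factors, so the exponent $2m-1$ is exact. The proof constructs "decoy" value functions, which remember only $m$ frames but confine their Bellman errors to events that take about $2m-1$ lucky actions to reach.

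## 1 Introduction

An agent that cannot observe its state has to remember part of its past. The simplest way to do so is to stack the last $m$ observations, call the stack a state, and run a value-based algorithm designed for Markov decision processes (MDPs). This is how DQN handles video games (Mnih et al., 2015). One frame shows where a ball is, and a few frames show where it is going.

Efroni et al. (2022) gave this practice a theory. They introduced $m$-step decodable POMDPs, in which the stack determines the latent state. Their algorithm $m$-GOLF learns these models from $\tilde O(\mathrm{poly}(H)\,SA^m\log N/\epsilon^2)$ episodes, where $H$ is the horizon, regardless of the number of observations. A combination lock shows that the factor $A^m$ is necessary.

Their guarantee assumes *realizability*, meaning that the class contains $Q^\star$. It also assumes *completeness*, meaning that the learner can represent the Bellman backup of every function in the class. For $m=1$ the second assumption is unnecessary: OLIVE needs only realizability, and its sample complexity is still linear in $A$ (Jiang et al., 2017). Efroni et al. close by asking whether completeness can be removed for larger $m$, and they explain why an OLIVE-style approach seems to fail. We study the quantitative form of their question: *can a value-based learner keep the rate $A^m$ under realizability alone?*

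**Our contributions.** We show that it cannot, and we find the correct exponent. We use the definition of a model-free learner due to Sun et al. (2019), which covers OLIVE, GOLF and $m$-GOLF.

Our main result (Theorem 4.1) is a lower bound of order
$$\frac{SA^{2m-1}\log N}{m^2\epsilon^2}$$
for every $m\ge2$ and $A\ge2$, once $S\gtrsim m^2A$, $H\gtrsim m+\log S$ and $\log N\gtrsim\log(SA^m)$. With two frames the cost rises from $A^2$ to $A^3$. With four frames it rises from $A^4$ to $A^7$. The bound extends to arbitrary MDP algorithms that treat the stack as an opaque state (Corollary 4.2).

We also show that the bound is tight. A model-free algorithm achieves $\tilde O(\lceil H/m\rceil^4SA^{2m-1}\log N/\epsilon^2)$ under realizability alone (Theorem 4.3). Both bounds carry over to linear latent dynamics, with the dimension in place of $S$.

| Assumption on the class | Dependence on $A$ for model-free learners | Source |
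|---|---|---|
| Realizable and complete | $A^m$ | Efroni et al. (2022) |
| Realizable | $A^{2m-1}$ | Theorems 4.1 and 4.3 |

The lower bound concerns a mode of access to the data. It does not apply to learners that take the stack apart and inspect individual frames.

### 1.1 Related Work

Efroni et al. (2022) prove two negative results for decodable POMDPs. The first is the $\Omega(A^m/\epsilon^2)$ bound, based on the lock of Krishnamurthy et al. (2016). The second is an instance that defeats the particular algorithm OLIVE. We know of no earlier bound with an exponent above $m$ for a general class of learners.

Later positive results assume more than $Q^\star$-realizability. Uehara et al. (2022) use a link function for every policy in a class, together with discriminators. Zhan et al. (2023), Liu et al. (2023) and Chen, Bai and Mei (2023) use a realizable class of models.

Sun et al. (2019) proved an exponential lower bound for model-free learners in factored MDPs, which have exponentially many states. Zhang and Jiang (2025) proved one for off-policy evaluation in POMDPs, under a related restriction. The offline lower bounds of Foster et al. (2022) and Jia et al. (2024) exploit states that have equal values but different dynamics. We use that idea, as well as their device of hiding states among many random names. Our learner, however, chooses its own data, and our environment has few latent states. Routing the agent to one of many locations and bounding the second moment of a likelihood ratio are standard techniques; see Chen, Wang, Xiong, Mei and Bai (2023) for their use in POMDPs.

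Our upper bound uses an $m$-step form of the pushforward condition of Xie and Jiang (2021). Mhammedi et al. (2024) use that condition for online learning with resets, which we do not have. Letting candidates bid for temporary control of an agent is an idea found in Baum (1999).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown.

**POMDPs.** There are at most $S$ latent states, an action set $\mathcal A$ of size $A$, and a horizon $H\ge2$. At step $h$, the state $s_h$ emits an observation, or *frame*, $o_h\sim\mathbb O_h(\cdot\mid s_h)$. The agent receives $r_h(o_h)\ge0$ and picks $a_h$. The next state is drawn from $\mathbb P_h(\cdot\mid s_h,a_h)$. The total reward of an episode is at most $1$.

**Multi-step decodability.** The *window* at step $h$ is $z_h=(o_{h-m+1},a_{h-m+1},\dots,a_{h-1},o_h)$, truncated at step 1. The POMDP is *$m$-step decodable* if $s_h$ is a function of $z_h$ on all trajectories of positive probability. The windows are then the states of an MDP, called the *megastate MDP* (Efroni et al., 2022, Proposition 3.1).

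**Values and learning objective.** Let $V^\pi$ be the expected total reward of a policy $\pi$, and let $V^\star=\max_\pi V^\pi$. Let $Q_h^\star(z,a)$ be the optimal expected reward from steps $h+1,\dots,H$. The learner must output an *$\epsilon$-optimal* policy, meaning one with $V^\pi\ge V^\star-\epsilon$. Policies may be randomized and history dependent.

### 2.1 Function approximation

The learner knows a class $\mathcal F$ of at most $N$ tuples $f=(f_1,\dots,f_H)$, where $f_h(z,a)\in[0,1]$. We write $\pi_f$ for the greedy policy of $f$, with ties broken by a fixed order on actions.

**Assumption 2.1 (Realizability).** Some $f^\star\in\mathcal F$ equals $Q^\star$ on all reachable windows.

**Definition 2.2 (Model-free learner; Sun et al., 2019).** The *profile* of a window $z$ at step $h$ is the array $(f_h(z,a))_{f\in\mathcal F,\,a\in\mathcal A}$. A learner is *model-free* if both it and its output policy access the environment only through the profiles of visited windows, the rewards, and their own actions.

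Such a learner has unlimited memory and computation, and it may explore in any way. Efroni et al. take $\mathcal F$ to be a product over steps. Replacing a class by the product of its layers adds no information to the profile and multiplies $\log N$ by at most $H$.

## 3 Warmup: Two Frames

This section explains informally why $m=2$ costs $A^3$.

Give each candidate function its own slot in every frame. The slot of a false candidate contains pure noise: a uniformly random *key* in $\mathcal A$ and, with probability about $1/A$, a *ticket*. An action that equals the key is a *hit*. The candidate is *lit* if the previous action was a hit or the current frame has a ticket.

A lit candidate promises a bonus of order $\epsilon$ for playing its key, and so reveals the key. An unlit candidate gives all actions the same value. The learner can keep a few favorite candidates lit by following their keys. Among many candidates with independent keys, however, it hits only a $1/A$ fraction at each step.

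A false candidate must eventually withdraw its promise. If it does so all at once, it makes a Bellman error whenever it is lit and hit. That event has probability about $A^{-2}$, which gives the known rate.

Instead, the candidate withdraws in two stages. First, after a hit, it doubles the promise if it holds a ticket and cancels the promise otherwise. One step later it cancels whatever remains.

Suppose the candidate became lit just as the first stage began. The learner did not see the previous key, so a ticket and a lucky hit are about equally likely explanations. The first stage is then a fair bet and shows essentially no Bellman error. Substantial errors remain on only two events:

| Event | Probability |
|---|---|
| Lit one step earlier, lit again, then hit | $\approx A^{-3}$ |
| Ticket, hit, hit | $\approx A^{-3}$ |

An error of size $\epsilon$ on such an event takes about $A^3/\epsilon^2$ episodes to detect. For general $m$, a streak of $m-1$ hits takes the place of the single hit, and a ticket stays in the window for $m-1$ further steps.

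## 4 Main results

**Theorem 4.1 (Lower bound).** *Let $A,m\ge2$, and suppose that*
$$S\ge34m^2A,\qquad H\ge4m+\lceil\log_AS\rceil,\qquad N\ge(SA^m)^{40},\qquad 0<\epsilon\le\frac1{64m}.$$
*There are a class $\mathcal F$ of at most $N$ functions and a family of $m$-step decodable POMDPs with these parameters, all satisfying Assumption 2.1, such that the following holds. If a model-free learner uses*
$$T\le10^{-8}\cdot\frac{SA^{2m-1}\log N}{m^2\epsilon^2}\tag{1}$$
*episodes, then on some member of the family its output fails to be $\epsilon$-optimal with probability at least $3/4$.*

If the class is also closed under Bellman backups, the model-free algorithm $m$-GOLF needs only $\tilde O(H^3SA^m\log N/\epsilon^2)$ episodes (Efroni et al., 2022, Theorem 4.1). Up to horizon and logarithmic factors, completeness is therefore worth $A^{m-1}$.

The environments in Theorem 4.1 are in fact decodable from one frame, and they are easy for a learner that knows the family and reads raw frames. The difficulty comes from having to choose among functions of $m$ frames using their values alone.

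We can remove the restriction on the learner when the stack is handed to an MDP algorithm as a black box. A *renaming* is a permutation of the windows at each step that preserves profiles and rewards. It turns the megastate MDP into an isomorphic MDP, for which the same class $\mathcal F$ is realizable.

**Corollary 4.2 (Black-box frame stacking).** *The family in Theorem 4.1 can be chosen with the following property. For every MDP algorithm obeying (1), model-free or not, there are a member of the family and a renaming of its megastate MDP on which the output has expected suboptimality at least $\epsilon/2$.*

### 4.1 A matching algorithm

Cut the episode into $J=\lceil(H-1)/m\rceil$ blocks. Block $j$ starts at step $t_j=1+(j-1)m$, and we put $t_{J+1}=H$. Write
$$x_j=z_{t_j},\qquad R_j=\sum_{h=t_j+1}^{t_{j+1}}r_h,\qquad V_f(x_j)=\max_af_{t_j}(x_j,a)\quad(j\le J),$$
and set $V_f(x_{J+1})=0$. With $C=SA^{m-1}$, the parameters are
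$$\gamma=\frac{\epsilon}{14J},\quad\zeta=\frac{\gamma}{4CJ},\quad E=\lfloor\log_2N\rfloor+1,\quad\iota=\log\frac{14JE}{\delta},\quad K=\Big\lceil\frac{7A^m\iota}{\zeta\gamma}\Big\rceil .$$

The algorithm runs in epochs. An epoch starts with $n$ candidates and maintains nested subsets $F_0\subseteq\dots\subseteq F_J$ of them. For $j\in[J]$, define the *price* and the *bids*
$$q_j(x)=\min\Big\{q\ge0:\sum_{f\in F_j}(V_f(x)-q)_+\le\zeta n\Big\},\qquad g_{f,j}(x)=(V_f(x)-q_j(x))_+.$$
Set $q_{J+1}=g_{f,J+1}=0$.

At the start of block $j$, the *relay policy* selects $f\in F_j$ with probability $g_{f,j}(x_j)/(\zeta n)$ and follows $\pi_f$ for the block. With the remaining probability it plays a fixed action throughout the block. That remaining probability is positive only if $q_j(x_j)=0$.

**Algorithm 1 (Relay).** Start with the candidate set $\mathcal K=\mathcal F$. Run the following epoch $E$ times, stopping early if $\mathcal K$ is empty.

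1. Set $n=|\mathcal K|$ and $F_0=\dots=F_J=\mathcal K$. Set all running sums to zero.
2. For $k=1,\dots,K$, let $\pi^k$ be the relay policy of the current sets, and do the following.
   - For each $j\in[J]$, run an episode that follows $\pi^k$ before block $j$ and plays uniformly in block $j$. For $f\in F_j$, let $I_f$ indicate that all actions of the block agree with $\pi_f$. With $g=g_{f,j}(x_j)$, add each of the following to its own running sum:
   $$X_{f,j}=I_f\,g\,\big(V_f(x_j)-R_j-V_f(x_{j+1})-g/2\big),$$
   $$Y_{f,j}=I_f\,g\,\big(g_{f,j+1}(x_{j+1})-\gamma-g/2\big).$$
   - For $f\in F_0$, add $Y_{f,0}=\gamma\,(g_{f,1}(x_1)-3\gamma/2)$ to its running sum, using the episode for $j=1$.
   - If a sum of $X_{f,j}$ exceeds $\iota$, *refute* $f$ by deleting it from all the sets. If a sum of $Y_{f,j}$ exceeds $\iota$, *defer* $f$ by deleting it from $F_0,\dots,F_j$.
3. Store the uniform mixture of $\pi^1,\dots,\pi^K$, and set $\mathcal K=F_J\setminus F_0$.

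Finally, run each stored policy for $\lceil8\epsilon^{-2}\log(4E/\delta)\rceil$ episodes, and output the one with the best average return.

**Theorem 4.3 (Upper bound).** *Let $\epsilon,\delta\in(0,1)$. Algorithm 1 is model-free. In any $m$-step decodable POMDP satisfying Assumption 2.1, it outputs an $\epsilon$-optimal policy with probability at least $1-\delta$, using*
$$O\Big(\frac{J^4SA^{2m-1}\log(2N)}{\epsilon^2}\cdot\iota\Big)\ \text{episodes}.$$

For constant $\delta$, the two bounds differ by a factor $O(m^2J^4\log(J\log N))$. At the shortest horizon allowed in Theorem 4.1, this factor is polylogarithmic in the bound itself.

### 4.2 Linear latent dynamics

Now allow any number of latent states, and suppose that $\mathbb P_h(\cdot\mid s,a)=\langle\psi(s,a),\boldsymbol\mu_h(\cdot)\rangle$ for an unknown bounded feature map $\psi$ into $\mathbb R^d$.

**Theorem 4.4.** *For linear latent dynamics, Theorems 4.1 and 4.3 hold with $S$ replaced by $d$, where Algorithm 1 is run with $C=2dA^{m-1}$.*

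## 5 Challenges and Proof Overview

### 5.1 Challenges: a window cannot check a long password

One would like each false candidate to imitate a lock of length $2m-1$. But a candidate sees only $m-1$ past actions. Suppose its frames are independent noise. Then anything it always does under its own policy, it also does with probability at least $A^{-(m-1)}$ under random actions. Random play will therefore enter the imitation lock in the middle.

A second difficulty is that a model-free learner can test much more than Bellman equations. It can compare the entire time series of two candidates' values. The true candidate must produce the same statistics as a false one, and it must do so using few latent states.

### 5.2 Proof overview and decoy value functions

We let random play enter the lock, and we mask those entries with equally frequent tickets. The resulting decoy has Bellman residuals of total variance $O(mA^{-(2m-1)})$, even when the residuals are conditioned on its whole visible history (Lemma A.2).

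For the true candidate, we reproduce the visible law of a decoy exactly. That law restarts whenever the learner declines a displayed key, so a chain with $O(m^2A)$ states can generate it (Lemma A.1). We then pay the centered residual as a small bias in a single terminal reward. This makes the candidate equal to $Q^\star$.

The terminal coin is now the only thing that separates the true candidate from a decoy. For a typical candidate, it carries $O(m^2\epsilon^2A^{-(2m-1)})$ information per episode. Placing many candidates in each of about $S/2$ rooms gives the factors $S$ and $\log N$.

The upper bound shows where the two copies of the window come from. After $m$ steps, the law of the window is dominated by one fixed measure of mass $SA^{m-1}$. Hence only a few candidates can expect to outbid the next price by much, and those can be deferred to a later epoch. Testing the remaining candidates over a block of $m$ actions costs another factor $A^m$.

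## 6 Conclusion

For model-free learners, completeness can be removed from the guarantee of Efroni et al. (2022), and removing it changes the optimal exponent of $A$ from $m$ to $2m-1$. The two exponents agree only at $m=1$. In particular, no model-free variant of OLIVE can recover the rate of $m$-GOLF.

Two questions remain. Our construction stores a key in the latent state and so needs $S\gtrsim m^2A$; we do not know the exponent when $S$ is much smaller than $A$. Our bounds also leave a polynomial gap in the horizon.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- E. Baum. Toward a model of intelligence as an economy of agents. *Machine Learning*, 1999.
- F. Chen, Y. Bai and S. Mei. Partially observable RL with B-stability. *ICLR*, 2023.
- F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333, 2023.
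- Y. Efroni, C. Jin, A. Krishnamurthy and S. Miryoosefi. Provable reinforcement learning with a short-term memory. arXiv:2202.03983, 2022.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- Q. Liu, P. Netrapalli, C. Szepesvári and C. Jin. Optimistic MLE. *STOC*, 2023.
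- Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes. *COLT*, 2019.
- M. Uehara, A. Sekhari, J. Lee, N. Kallus and W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020, 2022.
- T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.
- W. Zhan, M. Uehara, W. Sun and J. Lee. PAC reinforcement learning for predictive state representations. *ICLR*, 2023.
- Y. Zhang and N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134, 2025.

## A Properties of the Decoy Process

Set
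$$w=m-1,\quad h_0=3w+1,\quad L=4w+1,\quad\alpha=A^{-w},\quad p=(1-1/A)\alpha .$$
Note that $\alpha^2/A=A^{1-2m}$, that $w\alpha\le1/A$, and that $w^2\alpha\le9/8$.

For $i\ge1$, take independent *hits* $e_i\sim\mathrm{Ber}(1/A)$ and *tickets* $\xi_i\sim\mathrm{Ber}(p)$. For $i\le0$, put $e_i=1$ and $\xi_i=0$. Write $e_{[t,h)}=\prod_{i=t}^{h-1}e_i$, where an empty product is $1$. For $1\le h\le L+1$, define
$$U_h=\begin{cases}\mathbf 1\big\{e_{[h-w,h)}=1,\ \text{ or }\ \xi_te_{[t,h)}=1\text{ for some }t\in[h-w,h]\big\},&h\le h_0,\\[2pt]2\cdot\mathbf 1\big\{\xi_te_{[t,h)}=1\text{ for some }t\in[h-w,h_0]\big\},&h>h_0.\end{cases}\tag{2}$$
Then $U_1=1$ and $U_{L+1}=0$. Also, $e_h$ is independent of $U_1,\dots,U_h$ and the earlier hits.

The *visible history* and the *residual* are
$$\mathcal H_h=\sigma(U_i,\,U_ie_i:i\le h),\qquad\rho_h=U_he_h-\mathbb E[U_{h+1}\mid\mathcal H_h].$$
Call step $h$ *lit* if $U_h>0$, and call it a *drop* if it is lit and $e_h=0$. Four facts follow from (2).

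- **(P1)** If $h<h_0$ and $U_he_h=1$, then $U_{h+1}=1$. Indeed, a streak extends, and a ticket that leaves the window has been followed by a full streak.
- **(P2)** If $h\ge h_0$ and $U_{h+1}>0$, then $U_he_h>0$.
- **(P3)** If $w<h\le h_0$, then $\Pr(U_h=1)\le\alpha+p\sum_{k\ge0}A^{-k}=2\alpha$.
- **(P4)** If $\ell$ is a drop, then every product containing $e_\ell$ vanishes. The later values of $U$ are then fixed functions of $(e_i,\xi_i)_{i>\ell}$, and these variables are independent of $\mathcal H_\ell$.

For $h\le L$, let $y_h=(\ell,t)$. Here $\ell$ is the last drop before $h$, or $0$ if there is none. If $h$ is lit, $t$ is the first lit step after $\ell$; otherwise $t=0$. Thus $y_h$ determines $U_h$, is determined by $\mathcal H_{h-1}$ and $U_h$, and takes at most $L(L+1)\le16m^2$ values.

**Lemma A.1.** *For $h<L$, the conditional law of $y_{h+1}$ given $\mathcal H_h$ has the form $\mathsf K_h(\cdot\mid y_h,U_he_h)$. For $h\le L$, the residual $\rho_h$ is a function of $(y_h,U_he_h)$.*

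*Proof.* If $h>h_0$ and $U_h=0$, all later steps are unlit by (P2), and the claims are clear.

Otherwise, (P1) and (P2) show that the visible history after step $\ell$ consists of unlit steps followed, when $t>0$, by lit hits at steps $t,\dots,h-1$ and a lit step $h$. So $(y_h,U_he_h)$ determines the visible history after $\ell$. If $\ell=0$, this is the entire history. If $\ell>0$, the earlier history is irrelevant by (P4).

Hence the conditional law of $U_{h+1}$ depends only on $(y_h,U_he_h)$. Finally, $y_{h+1}$ is a function of $(y_h,U_he_h,U_{h+1})$. ∎

**Lemma A.2.** *Each $\rho_h$ takes values in an interval of length at most $2$, and*
$$\sum_{h=1}^L\mathrm{Var}(\rho_h)\le100\,m\,A^{1-2m}.$$

*Proof.* **Step 1: The waiting time after a drop.** Fix a drop $\ell$. Let $D$ be the least $i\ge w+1$ with $e_{[\ell+i-w,\ell+i)}=1$. Let $D'$ be the least $i\ge1$ with $\xi_{\ell+i}=1$. These two times are independent. Up to step $h_0$, the next lit step is $\ell+\min\{D,D'\}$.

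Put $\eta_i=\Pr(D=i\mid D\ge i)$, so that $\eta_i=0$ for $i\le w$. Harris's inequality (Harris, 1960) states that an increasing event and a decreasing event of independent bits are nonpositively correlated. The event $\{D\ge i\}$ is decreasing in the hits, and a given streak is an increasing event of probability $\alpha$. Hence $\eta_i\le\alpha$.

For $i\ge w+2$, the event $\{D=i\}$ is the intersection of the three independent events
$$\{D\ge i-w\},\qquad\{e_{\ell+i-w-1}=0\},\qquad\{e_{[\ell+i-w,\ell+i)}=1\}.$$
Thus $\Pr(D=i)=p\Pr(D\ge i-w)$. Equivalently, $p=\eta_i\prod_{k=i-w}^{i-1}(1-\eta_k)$. It follows that
$$0\le\eta_i-p\le w\alpha\,\eta_i\qquad(i\ge w+2).\tag{3}$$
The conditional probability that $\min\{D,D'\}=i$, given that it is at least $i$, is
$$\lambda_i=p+\eta_i-p\eta_i\le2\alpha.$$

**Step 2: The steps $h<h_0$.** If $U_he_h=1$, then $\rho_h=0$ by (P1). Otherwise there is a last drop $\ell\le h$, the steps $\ell+1,\dots,h$ are unlit, and $\rho_h=-\lambda_{h+1-\ell}$. So $\rho_h\in[-2\alpha,0]$.

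On the event $\{e_1=0,\ U_2=\dots=U_h=0\}$, the residual equals the constant $-\lambda_h$. The complement of this event has probability at most $1/A+6w\alpha\le7/A$. Therefore
$$\mathrm{Var}(\rho_h)\le\mathbb E(\rho_h+\lambda_h)^2\le28\alpha^2/A.$$

**Step 3: The step $h_0$.** If $U_{h_0}e_{h_0}=0$, then $\rho_{h_0}=0$ by (P2). Otherwise $|\rho_{h_0}|\le1$. In that case, let $t$ be the least index such that steps $t,\dots,h_0$ are all lit hits. If $t>1$, let $\ell$ be the last drop before $t$. There are three cases.

(a) Suppose $t\le h_0-w$. Then step $h_0-w$ is lit and $e_{h_0-w}=\dots=e_{h_0}=1$. By (P3), this has probability at most $2\alpha^2/A$.

(b) Suppose $t>h_0-w$ and $t-\ell\le w+1$. Then $\ell\ge w+1$, so (P3) applies to $\ell$. A given pair $(\ell,t)$ has probability at most $2\alpha\cdot\lambda_{t-\ell}\cdot A^{-(h_0-t+1)}$. Summing over the $m$ choices of $\ell$ for each $t$ gives at most $4m\alpha^2/(A-1)\le8m\alpha^2/A$.

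(c) Suppose $t>h_0-w$ and $i=t-\ell\ge w+2$. The visible history after $\ell$ says exactly that $\min\{D,D'\}=i$ and $e_t=\dots=e_{h_0}=1$. On this event, $U_{h_0+1}=2$ if and only if one of $\xi_t,\dots,\xi_{h_0}$ equals $1$.

The conditional probability that $\xi_t=1$ is $p/\lambda_i$, and the later tickets keep their original law. Hence
$$|\rho_{h_0}|\le\frac{|\lambda_i-2p|}{\lambda_i}+2wp\le3w\alpha .$$
For the last inequality, write $\lambda_i-2p=(\eta_i-p)-p\eta_i$. Both terms lie in $[0,w\alpha\eta_i]$, by (3) and $p\le\alpha$, and $\lambda_i\ge\eta_i$.

Case (c) has probability at most $2\alpha/A$ by (P3). Its contribution to $\mathbb E\rho_{h_0}^2$ is therefore at most $18w^2\alpha^3/A\le21\alpha^2/A$.

The three cases together give $\mathbb E\rho_{h_0}^2\le(8m+23)\alpha^2/A$.

**Step 4: The steps $h>h_0$.** Here $U_he_h-U_{h+1}\in\{0,2\}$. It is nonzero only if $\xi_{h-w}e_{[h-w,h+1)}=1$, which has probability $p\alpha/A$. So $\rho_h\in[0,2]$, and Jensen's inequality gives $\mathbb E\rho_h^2\le4\alpha^2/A$.

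Adding Steps 2 to 4 gives at most $(84w+8m+23+4w)\alpha^2/A\le100mA^{1-2m}$. ∎

## B Proofs of Theorem 4.1 and Corollary 4.2

### B.1 Two sources of the same signal

Each of the following sources draws a fresh uniform key $\kappa_h\in\mathcal A$ at step $h$. It then produces the *signal* $u_h(a)=U_h\mathbf 1\{a=\kappa_h\}$, a vector indexed by actions.

- A **decoy** draws fresh tickets, sets $e_i=\mathbf 1\{a_i=\kappa_i\}$, and computes $U_h$ by (2). Its signal depends only on the last $m$ pairs $(\kappa_i,\xi_i)$ and the last $m-1$ actions.
- The **chain** has state $(y_h,\kappa_h)$, with $y_1=(0,1)$. It reads $U_h$ from $y_h$ and draws $y_{h+1}\sim\mathsf K_h(\cdot\mid y_h,u_h(a_h))$.

**Lemma B.1.** *For every fixed action sequence, the two sources produce signal sequences with the same law.*

*Proof.* Generate $\kappa_h$ from a bit $e_h\sim\mathrm{Ber}(1/A)$ and an independent uniform $\kappa'_h\in\mathcal A\setminus\{a_h\}$. Set $\kappa_h=a_h$ if $e_h=1$, and $\kappa_h=\kappa'_h$ otherwise. By Lemma A.1, the sequence $(y_h,U_he_h)_h$ has the same law for both sources. It is independent of $(\kappa'_h)_h$, and these two sequences determine the signals. ∎

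### B.2 The family and the function class

Put $\Delta=4\epsilon$, $B=\lfloor S/2\rfloor$, $n=\lfloor N/B\rfloor$ and $\Gamma=A^{4m}$. The hypotheses give
$$B\ge S/3,\qquad n\ge\sqrt N,\qquad n\ge A^{40m}\ge2^{80},\qquad\Gamma\le n^{1/10}.\tag{4}$$
Let $\bar\rho_h=\rho_h-\mathbb E\rho_h$ and $c_h=-\sum_{i=h}^L\mathbb E\rho_i$, where the expectations refer to the process of Appendix A.

There is one POMDP $M_\theta$ for each $\theta=(b,j)\in\{0,\dots,B-1\}\times[n]$.

**Routing.** Identify $\mathcal A$ with $\{0,\dots,A-1\}$. The agent starts at node $0$. For $\lceil\log_AS\rceil$ steps it observes its node $x$, and action $a$ moves it to $(Ax+a)\bmod B$. The final node is its *room*. Every room can be reached. From now on, $h\in[L]$ counts steps inside the room.

**Frames.** A frame in a room shows the room index and $n$ slots. Each slot holds a fresh independent pair $(\kappa_h,\xi_h)$, with one exception. Slot $j$ of room $b$ holds the state of the chain, written in a separate alphabet.

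**Payoff.** After the action at room step $h$, play stops with probability $1/(L-h+1)$. The stopping step $\tau$ is therefore uniform on $[L]$ under every policy. On stopping, the agent moves to an observed state *win*, with reward $1$, or to an observed absorbing state *end*. From *win* it moves to *end*. There are no other rewards.

The probability of *win* is $1/2$ outside room $b$. In room $b$ it is
$$\tfrac12+\Delta L\,\bar\rho_h\big(y_h,u_h(a_h)\big).$$
This lies in $[0,1]$, because $|\bar\rho_h|\le2$ and $\Delta L\le1/4$.

Each step uses at most $(B-1)+16m^2A+2\le S$ latent states, and the current frame determines the state. The episode fits within $H$ steps.

**The class.** Define $f^\theta$ as follows.

- In room $b$, let $u_h$ be the signal of slot $j$. Read it from the chain state if the current slot holds one, and otherwise compute it from the window as a decoy. Set
$$f^\theta(z,a)=\frac12+\frac{\Delta L}{L-h+1}\big(u_h(a)+c_h\big).\tag{5}$$
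- In other rooms, $f^\theta=1/2$. At *win* and *end*, $f^\theta=0$.
- During routing, $f^\theta(z,a)=1/2+\Delta(1+c_1)$ if room $b$ is still reachable after $a$. Otherwise it is $1/2$.
- On windows that are unreachable in every member of the family, $f^\theta=0$.

The class $\mathcal F=\{f^\theta\}$ has at most $N$ members.

**Lemma B.2.** *In $M_\theta$, we have $Q^\star=f^\theta$ and $V^\star\ge1/2+2\epsilon$. All values of $f^\theta$ lie in $[0,1]$.*

*Proof.* We use backward induction in room $b$. Note that $\max_au_{h+1}(a)=U_{h+1}$. The Bellman backup at step $h$, minus $1/2$, equals
$$\frac{\Delta L}{L-h+1}\Big(\bar\rho_h+\mathbb E[U_{h+1}\mid y_h,u_h(a)]+c_{h+1}\Big)=\frac{\Delta L}{L-h+1}\big(u_h(a)+c_h\big).$$
This includes $h=L$, since $U_{L+1}=c_{L+1}=0$. So (5) is the optimal value in room $b$. Every other room has value $1/2$.

Next,
$$c_1=\sum_{h=1}^L\big(\mathbb EU_{h+1}-\mathbb EU_h/A\big)\ge-1/A.$$
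Entering room $b$ is therefore worth $1/2+\Delta(1+c_1)\ge1/2+2\epsilon$, and the routing values follow.

By Lemma B.1, every value that (5) takes on a decoy is also taken on the chain. There it is an optimal value, so it lies in $[0,1]$. ∎

### B.3 What the learner sees

We give the learner the following *view* of each episode: the nodes, the room, the signals of all slots, the stopping step, and the payoff. The view determines all profiles and rewards. It therefore suffices to prove the bound for learners and output policies that use the view.

Let $M_0$ be the reference process in which every slot is a decoy and every payoff is a fair coin. Let $\sigma=1$ for *win* and $\sigma=-1$ otherwise. In an episode that enters room $b$, let $\beta_j=\Delta L\,\bar\rho_\tau$, evaluated on the visible history of slot $j$. This is a function of the view before the payoff.

The probability of a view is the product of the policy's action probabilities and the probability of the signals, the stopping step and the payoff under those fixed actions. The slots are independent given the actions. By Lemma B.1, the likelihood ratio of one view under $M_{(b,j)}$ against $M_0$ is thus, for every policy,
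$$1+2\sigma\beta_j\ \text{ if the room is }b,\qquad\text{and }1\text{ otherwise}.\tag{6}$$

Put $v=400m^2\Delta^2A^{1-2m}$.

**Lemma B.3.** *In $M_0$, condition on entering room $b$ and on all earlier data. For every policy in the room and every $x\in\mathbb R_{\ge0}^n$,*
$$\mathbb E\Big(\sum_jx_j\beta_j\Big)^2\le\Gamma v\|x\|_2^2,\qquad\mathbb E\sum_jx_j\beta_j^2\le v\big(\|x\|_1+\Gamma\|x\|_2\big).$$

*Proof.* First let the actions be uniform. Given $\tau$ and the actions, the $\beta_j$ are independent, with mean zero and second moment $v_\tau=\Delta^2L^2\mathrm{Var}(\rho_\tau)$. Lemma A.2 gives $\mathbb Ev_\tau\le v$. Also $\beta_j^2\le64m^2\Delta^2\le A^{2m-1}v$. Under uniform actions, therefore,
$$\mathbb E\Big(\sum_jx_j\beta_j\Big)^2\le v\|x\|_2^2,\qquad\mathbb E\Big(\sum_jx_j(\beta_j^2-v_\tau)\Big)^2\le A^{2m-1}v^2\|x\|_2^2 .$$

The law under any other policy has density at most $A^L\le\Gamma$ with respect to this one. That proves the first claim.

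For the second claim, $\tau$ is uniform under every policy, so $\mathbb Ev_\tau\le v$ still holds. By Cauchy–Schwarz and the density bound, the centered sum has mean at most $A^{(L+2m-1)/2}v\|x\|_2\le\Gamma v\|x\|_2$. ∎

### B.4 Proof of Theorem 4.1

All probabilities and expectations below refer to the learner's run in $M_0$, unless stated otherwise.

**Step 1: Choosing a rarely visited room.** Let $T_0=\lfloor\log n/(128v)\rfloor$. By (1) and (4), $T\le B\log n/(1024v)$. At most $T/(T_0+1)\le B/8$ rooms can be entered more than $T_0$ times. So there is a room $b$ for which the event $\mathcal E=\{b\text{ is entered at most }T_0\text{ times}\}$ has probability at least $7/8$. Fix this room.

**Step 2: Stopped likelihood ratios.** Start each $Z_j$ at $1$. At each of the first $T_0$ visits to room $b$, multiply $Z_j$ by $1+2\sigma\beta_j$, provided that currently $Z_j<n^{1/8}$. Make no other updates. Each $Z_j$ is a nonnegative martingale with mean $1$.

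Let $G_i$ be the value of $\sum_jZ_j^2$ after the $i$th visit, or its final value if there are fewer visits. Apply the second bound of Lemma B.3 with $x_j=Z_j^2\mathbf 1\{Z_j<n^{1/8}\}$. We have $\Gamma\|x\|_2\le\Gamma n^{3/4}\le n$, and $\mathbb EG_{i-1}\ge n$ by Jensen's inequality. Hence
$$\mathbb EG_i\le\mathbb EG_{i-1}+4v(\mathbb EG_{i-1}+n)\le(1+8v)\,\mathbb EG_{i-1}.$$
So $\mathbb EG_i\le n^{17/16}$ for all $i\le T_0$. For the final values of the $Z_j$, this gives
$$\frac1n\sum_j\mathbb E\big[Z_j\mathbf 1\{Z_j\ge n^{1/8}\}\big]\le n^{-1/16}.\tag{7}$$

Now let $\bar Z=\frac1n\sum_jZ_j$. Its increments are orthogonal. The first bound of Lemma B.3 gives
$$\mathbb E(\bar Z-1)^2\le\frac{4T_0\Gamma v\,n^{17/16}}{n^2}\le\frac{\log n}{32}\,n^{1/10-15/16}\le n^{-1/2}.\tag{8}$$

**Step 3: One policy serves few candidates.** For a policy $\pi$ that uses the view, let $\mathcal G(\pi)$ be the set of $j$ for which $\pi$ is $\epsilon$-optimal in $M_{(b,j)}$. By (6), its value in that model is $1/2+\mathbb E^\pi[\mathbf 1\{\text{room }b\}\beta_j]$. By Lemma B.2, this expectation is at least $\epsilon$ for every $j\in\mathcal G(\pi)$.

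Apply Cauchy–Schwarz and Lemma B.3 with $x$ equal to the indicator of $\mathcal G(\pi)$. We get $\epsilon^2|\mathcal G(\pi)|^2\le\Gamma v|\mathcal G(\pi)|$. Hence
$$|\mathcal G(\pi)|\le3200\,\Gamma\le n^{1/2}.\tag{9}$$

**Step 4: Combining the bounds.** On $\mathcal E\cap\{Z_j<n^{1/8}\}$, no update of $Z_j$ was skipped. By (6), $Z_j$ is then the likelihood ratio of the entire run under $M_{(b,j)}$.

Let $\hat\pi$ be the output. The probability of failure in $M_{(b,j)}$, averaged over $j$, is at least
$$\frac1n\sum_j\mathbb E\big[Z_j\mathbf 1\{\mathcal E,\ Z_j<n^{1/8},\ j\notin\mathcal G(\hat\pi)\}\big]\ \ge\ \mathbb E[\bar Z\mathbf 1_{\mathcal E}]-n^{-1/16}-n^{-3/8},$$
by (7) and (9). By (8), $\mathbb E[\bar Z\mathbf 1_{\mathcal E}]\ge7/8-n^{-1/4}$. Since $n\ge2^{80}$, the average failure probability exceeds $3/4$. ∎

### B.5 Proof of Corollary 4.2

Let $T$ be the largest budget allowed by (1). Add to every frame an independent uniform tag from a set of size at least $4H(T+1)^2/\epsilon$. The functions ignore the tags, so the proof of Theorem 4.1 is unaffected.

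Group the windows at each step by profile and reward. Every group has more than $T$ elements. Choose the renaming by permuting each group uniformly at random.

Consider the $T$ training episodes, followed by one episode of the output policy. A model-free learner can simulate the MDP algorithm by giving each window a uniformly random unused name from its group. Its output policy does the same. This simulation can be coupled exactly with the renamed run until some window repeats at the same step. Because of the tags, a repeat has probability at most $\epsilon/4$.

By Theorem 4.1, the simulating learner has expected suboptimality at least $3\epsilon/4$ in some $M_\theta$. The MDP algorithm therefore has expected suboptimality at least $\epsilon/2$ on average over renamings, and hence for some fixed renaming. ∎

## C Proofs of Theorems 4.3 and 4.4

**Lemma C.1.** *There are measures $\mu_1,\dots,\mu_J$, each of total mass at most $C$, with the following properties. The law of $x_1$ is $\mu_1$. For $2\le j\le J$, under any policy and given any history up to step $t_{j-1}$, the law of $x_j$ is at most $\mu_j$.*

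*Proof.* The window $x_j$ begins at step $t=t_{j-1}+1$. Suppose a measure $\omega$ dominates $\mathbb P_{t-1}(\cdot\mid s,a)$ for all $(s,a)$. For each of the $A^{m-1}$ fixed action sequences, take the measure on windows obtained by starting from $\omega$ at step $t$ and playing that sequence. Let $\mu_j$ be the sum of these measures. It dominates the law of $x_j$, because action probabilities are at most $1$.

With $S$ latent states, take $\omega$ to be counting measure.

In the linear case we use an approximate barycentric spanner (Awerbuch and Kleinberg, 2008). Within the span of the features, choose a basis $\psi(s_i,a_i)$ whose absolute determinant is at least half the supremum. By Cramer's rule, every feature is a combination of this basis with coefficients in $[-2,2]$. So $\omega=2\sum_i\mathbb P_{t-1}(\cdot\mid s_i,a_i)$ works, and its mass is at most $2d$. ∎

*Proof of Theorem 4.3.* All the quantities in Algorithm 1 are computed from profiles, rewards and actions, so the algorithm is model-free.

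We use two standard facts. Hoeffding's lemma gives $\mathbb Ee^{gV}\le e^{g^2/2}$ whenever $g\ge0$, $\mathbb EV\le0$, and $V$ lies in an interval of length $2$. Ville's inequality says that a nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

Fix an epoch, and let $\mathbb E_k$ denote expectation given the data before iteration $k$. Put $A_j=A^{t_{j+1}-t_j}\le A^m$. In the episode for block $j$, given the history up to $t_j$, the event $I_f=1$ has probability $1/A_j$. Conditioned on that event, the block has the law it would have under $\pi_f$.

**Step 1: The true function is not refuted.** Under $\pi_{f^\star}$, the variable $R_j+V_{f^\star}(x_{j+1})$ lies in $[0,2]$ and has conditional mean $V_{f^\star}(x_j)$. Hence $\mathbb E_ke^{X_{f^\star,j}}\le1$. By Ville's inequality, $f^\star$ is refuted with probability at most $Je^{-\iota}$.

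**Step 2: At most half the candidates continue.** Call $f$ *tame at level $j$* if $\int g_{f,j}\,d\mu_j\le\gamma$. The sets only shrink during an epoch, so prices only fall. A candidate that stops being tame never becomes tame again.

Let $0\le j<J$. While $f$ is tame at level $j+1$, Lemma C.1 and Hoeffding's lemma give $\mathbb E_ke^{Y_{f,j}}\le1$. Stop the running sum when tameness is lost. Ville's inequality then shows that the level-$j$ test defers $f$ while it is tame at level $j+1$ with probability at most $e^{-\iota}$. By Markov's inequality, this happens to at most $n/4$ candidates, except with probability $4Je^{-\iota}$.

Any other member of the final set $F_J\setminus F_0$ lies in $F_{j+1}\setminus F_j$ for some $j$. It was deferred by the level-$j$ test, so it is not tame at level $j+1$ under the final prices. The definition of the price gives
$$\sum_{f\in F_{j+1}}\int g_{f,j+1}\,d\mu_{j+1}\le\zeta nC.$$
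Each level therefore has at most $\zeta nC/\gamma=n/(4J)$ such members. In total, $|F_J\setminus F_0|\le n/2$.

**Step 3: If $f^\star$ ends in $F_0$, the stored policy is good.** Telescoping the prices of iteration $k$ gives
$$V^\star-V^{\pi^k}=\mathbb E\big[V_{f^\star}(x_1)-q_1(x_1)\big]+\sum_{j=1}^J\mathbb E^{\pi^k}\big[q_j(x_j)-R_j-q_{j+1}(x_{j+1})\big].\tag{10}$$
Define
$$W_0^k=g_{f^\star,1}(x_1)-\tfrac32\gamma,\qquad W_j^k=\frac{A_j}{\zeta n}\sum_{f\in F_j}(X_{f,j}+Y_{f,j}).$$
The first term of (10) is at most $\frac32\gamma+\mathbb E_kW_0^k$.

For the other terms, let $g=g_{f,j}(x_j)$. If $g>0$, then $q_j(x_j)=V_f(x_j)-g$. We always have $q_{j+1}\ge V_f-g_{f,j+1}$. Hence
$$I_f\,g\,\big(q_j(x_j)-R_j-q_{j+1}(x_{j+1})-\gamma\big)\le X_{f,j}+Y_{f,j}.$$
When the relay policy selects no candidate, $q_j(x_j)=0$ and the bracket on the left is negative. By importance weighting, the $j$th summand of (10) is at most $\gamma+\mathbb E_kW_j^k$.

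Every running sum is at most $\iota+1$, because its increments are at most $1$ and it stops once it exceeds $\iota$. So $\sum_kW_j^k\le4A^m\iota/\zeta$ for $j\ge1$. The same bound holds for $j=0$ if $f^\star$ ends in $F_0$.

Since $|X_{f,j}+Y_{f,j}|\le3I_fg$ and the bids sum to at most $\zeta n$, we have $|W_j^k|\le3A^m$ and $\mathbb E_k|W_j^k|\le3$. Thus $\mathbb E_k(W_j^k)^2\le9A^m$. These bounds also hold for $j=0$.

Take $\nu=\gamma/(9A^m)$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ shows that
$$\exp\sum_k\Big(\nu\big(\mathbb E_kW_j^k-W_j^k\big)-9A^m\nu^2\Big)$$
has expectation at most $1$. So, outside an event of probability $(J+1)e^{-\iota}$, whenever $f^\star$ ends in $F_0$ we have for all $0\le j\le J$
$$\frac1K\sum_k\mathbb E_kW_j^k\le\frac{4A^m\iota}{\zeta K}+\gamma+\frac{9A^m\iota}{\gamma K}\le2\gamma .$$
The last step uses $\zeta\le\gamma/4$ and the choice of $K$. Averaging (10) over $k$ shows that the stored policy has suboptimality at most $(3J+4)\gamma\le\epsilon/2$.

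**Step 4: Combining the epochs.** The bad events of all epochs have total probability at most $7JEe^{-\iota}=\delta/2$. Outside them, the candidate set is empty after $E$ epochs, and $f^\star$ is never refuted. Since $Y_{f,J}\le0$, only refutation removes a candidate from $F_J$. So $f^\star$ ends some epoch in $F_0$, and that epoch stores an $(\epsilon/2)$-optimal policy.

By Hoeffding's inequality, with probability at least $1-\delta/2$ the final evaluation estimates every stored value within $\epsilon/4$. The output is then $\epsilon$-optimal. The number of episodes is $O(EJK)=O(EJ^4CA^m\iota/\epsilon^2)$. ∎

*Proof of Theorem 4.4.* The proof of Theorem 4.3 uses the number of states only through Lemma C.1, which covers the linear case.

For the lower bound, take the family of Theorem 4.1 with $S=d$, and include the step index in the latent state. Let $\psi(s,a)\in\mathbb R^d$ be the vector of next-state probabilities, and let the coordinates of $\boldsymbol\mu_h$ be the point masses on the next layer. This represents the dynamics linearly in dimension $d$, with $\|\psi(s,a)\|_2\le1$. ∎
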